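# Error Exponents for Composite Hypothesis Testing Against Decomposable Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A known graphical model is tested against all decomposable models of width at most $k$ that omit one of its edges. For a forest null, discrete or Gaussian, the worst-case type-II error exponent and all least favorable distributions are found in closed form for every $k$. The exponent is the mutual information across a bottleneck edge, conditioned on at most $k$ neighbors of that edge. The minimax type-II error probability is then determined up to a constant factor and is attained by a test that runs in polynomial time for fixed $k$. For discrete nulls of any width $w\ge2$ and every $k\ge2$, the least favorable graph may have to omit all but $wk$ edges of the null, and computing the exponent is NP-hard. These results answer a question of Tan, Anandkumar and Willsky.**

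***Index Terms*—Worst-case error exponent, Decomposable models, Least favorable distribution, Third-order asymptotics.**

## I. Introduction

A fitted graphical model is often checked by asking whether new samples come from it or from some model with a different structure. The alternative in this problem is composite. With the false alarm probability held below a fixed level, the misdetection probability decays exponentially in the number of samples. The smallest rate over all alternatives is the *worst-case error exponent*, and an alternative attaining it is a *least favorable distribution* (LFD).

Tan, Anandkumar and Willsky [1, Thm. 3] found this exponent when the null is Markov on a tree and the alternatives are Markov on the other trees. The LFD exchanges one *bottleneck edge* for a non-edge at distance two, and the exponent is the resulting loss of mutual information. They asked whether similar closed forms exist for more general classes, such as decomposable models.

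In this paper, we let the alternatives be decomposable with any width $k$, so that $k=1$ is the setting of [1]. The answer depends on the width of the null. For a forest null, we give the exponent and all LFDs in closed form for every $k$ (Thm. 2). We also determine the minimax error probability itself up to a constant factor (Thm. 4), which sharpens [1] even for $k=1$. When both widths are at least two, there need not be any bottleneck edge (Thm. 6). In that case, no efficiently computable formula covers all finite alphabets unless P = NP (Thm. 7).

Several earlier results are close to ours. Kjærulff [2] expressed the KL cost of deleting a given edge as a conditional mutual information. Jog and Loh [3] identified this cost when the rest of the graph is unrestricted, which is the extreme case $k=d-1$ on $d$ nodes. Our formula covers all widths between that case and [1]. Srebro [4] proved that projecting an arbitrary distribution onto models of width $k\ge2$ is NP-hard. In our hardness result the distribution may itself have width two and come with its graph, so the difficulty lies in finding the second-best structure.

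Refined asymptotics for two simple hypotheses are due to Strassen [5]. Huang and Moulin [6] treated finitely many alternatives up to constant order, and Moulin and Johnstone [7] analyzed the Rao test and the generalized likelihood ratio test (GLRT) in a regular exponential family. Tomamichel and Hayashi [8] obtained the second-order term against a single Markov constraint on a finite alphabet, in a framework that requires a unique minimizer. Vera-Sigüenza and Esposito [9] found the polynomial prefactor for convex classes when the type-I error is exponentially small. Our alternative is an infinite nonconvex set, and it may have several LFDs.

All proofs are in the appendices.

## II. System Model and Problem Formulation

### A. Notation and Graph Preliminaries

Let $V=\{1,\dots,d\}$. Logarithms are natural. We write $G[U]$ for the subgraph of $G$ induced on $U$, and $\kappa(G)$ for the number of connected components of $G$.

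A graph is *decomposable* (chordal) if its nodes can be ordered so that the earlier neighbors of each node form a clique. Its *width* is its largest clique size minus one, so the decomposable graphs of width at most one are the forests.

We use the following standard facts [10]. The maximal cliques of a decomposable graph can be arranged in a *junction tree*, in which the cliques containing any given node form a subtree. The intersections of adjacent cliques, possibly empty and counted with multiplicity, are the *separators*. Deleting a separator leaves a disconnected graph. Any two non-adjacent nodes are separated by a separator that contains neither.

A *$k$-tree* is built from a $(k+1)$-clique by repeatedly joining a new node to a $k$-clique. Equivalently, it is decomposable, its maximal cliques have $k+1$ nodes, and its separators have $k$ nodes.

### B. Graphical Models: Decomposable Distributions

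We work in one of two settings. In the *discrete* setting, the null and the alternatives are positive mass functions on $\mathcal X^d$, with $\mathcal X$ finite. In the *Gaussian* setting, they are nondegenerate zero-mean Gaussian densities. We call such distributions *regular*. The marginal of $p$ on $C\subset V$ is $p_C$.

The *graph of $p$* contains $(i,j)$ if and only if $I(X_i;X_j\mid X_{V\setminus\{i,j\}})>0$. We say that $p$ is *Markov on $G$* if its graph is a subgraph of $G$. For regular distributions, separation in $G$ then implies conditional independence [10].

For decomposable $G$, the KL projection of $p$ onto the distributions Markov on $G$ is attained, at divergence [4], [10]

$$D_G(p)=\sum_{C}H(X_C)-\sum_{S}H(X_S)-H(X_V).\tag{1}$$

The sums run over the maximal cliques and the separators of $G$, and the entropies are those of $p$.

### C. Hypothesis Testing Against Decomposable Models

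Let $p$ have graph $G_0=(V,E_0)$ with $E_0\neq\emptyset$, and let $k\ge1$. Let $\mathcal G_k$ be the set of decomposable graphs of width at most $k$ that do not contain $G_0$. Let $\mathcal D_k$ be the set of regular distributions Markov on some $G\in\mathcal G_k$. Given i.i.d. samples $\mathbf x^n$, we test

$$H_0:\mathbf x^n\sim p,\qquad H_1:\mathbf x^n\sim q\ \text{ for some }q\in\Lambda_1,\tag{2}$$

with $\Lambda_1=\mathcal D_k$ unless stated otherwise. Supergraphs of $G_0$ are excluded, as in [1], because they would make the exponent zero.

### D. The Exponent and the Minimax Error Probability

By [1, Prop. 1], the worst-case type-II error exponent is

$$J_k(p)=\inf_{q\in\mathcal D_k}D(p\,\|\,q)=\min_{G\in\mathcal G_k}D_G(p).\tag{3}$$

It is positive because $p$ is not Markov on any $G\in\mathcal G_k$. An LFD is a distribution that attains the infimum.

We also study a finer quantity. Let $\phi(\mathbf x^n)\in[0,1]$ be the probability that a test accepts $H_0$. For $\alpha\in(0,1)$, the *minimax type-II error probability* is

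$$\beta_n(\alpha;\Lambda_1):=\inf_{\phi:\ \mathbb E_p\phi\ge1-\alpha}\ \sup_{q\in\Lambda_1}\mathbb E_q\phi .$$

## III. A Test Based on Small Marginals

### A. Relaxation to Conditional Independence Constraints

Let $\mathcal C_k$ be the set of pairs $a=(e,S)$ with $e=(i,j)\in E_0$, $S\subset V\setminus e$ and $|S|\le k$. For such a pair, put $C=e\cup S$ and define

$$\iota_a(\mathbf x):=\log\frac{p(x_i,x_j|x_S)}{p(x_i|x_S)\,p(x_j|x_S)},\qquad I_a:=\mathbb E_p\iota_a=I(X_i;X_j|X_S),$$

$$q_a(\mathbf x):=p(\mathbf x)e^{-\iota_a(\mathbf x)}=p(x_S)\,p(x_i|x_S)\,p(x_j|x_S)\,p(x_{V\setminus C}|x_C).\tag{4}$$

Let $\mathcal Q_a$ be the set of regular distributions under which $X_i$ and $X_j$ are independent given $X_S$, and let $\mathcal Q_k:=\bigcup_{a\in\mathcal C_k}\mathcal Q_a$.

Separators of a graph of width at most $k$ have at most $k$ nodes, so $\mathcal D_k\subset\mathcal Q_k$. Let $\mathcal N_k$ be the set of regular Bayesian networks of in-degree at most $k$ whose skeleton omits an edge of $G_0$. Conditioning on the parents of the later endpoint of that edge shows that $\mathcal N_k\subset\mathcal Q_k$ as well.

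The next fact is standard (cf. [3, Thm. 1]) and holds for every regular $p$.

*Lemma 1 (Projection onto One Constraint):* For $q\in\mathcal Q_a$ we have $D(p\|q)\ge D(p_C\|q_C)\ge I_a$. Moreover, $D(p\|q)=I_a$ if and only if $q=q_a$.

### B. The Marginal GLRT

For each $a\in\mathcal C_k$, define

$$T_a:=\inf_{q\in\mathcal Q_a}\sum_{t=1}^n\log\frac{p_C(x_{t,C})}{q_C(x_{t,C})}=n\left[I_{\widehat\mu}(X_i;X_j|X_S)-D(\widehat\mu_C\|p_C)\right].\tag{5}$$

In the discrete setting, $\widehat\mu_C$ is the type of the samples on $C$. In the Gaussian setting, it is the zero-mean Gaussian with their second moments, and we take $n\ge k+2$. The *marginal GLRT* has acceptance region

$$A_n:=\Big\{\mathbf x^n:\min_{a\in\mathcal C_k}T_a\ge\gamma_n\Big\}.\tag{6}$$

For a forest null, it uses $O(d^{k+1})$ statistics, each depending on at most $k+2$ coordinates. It does not maximize the likelihood over graphs.

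## IV. Results Under a Forest Null Hypothesis

In this section, $G_0$ is a forest.

### A. Worst-Case Type-II Error Exponent

For an edge $e$, let $\mathrm{nbd}(e)$ be the set of nodes outside $e$ that are adjacent in $G_0$ to an endpoint of $e$. Call $(e,S)\in\mathcal C_k$ *local* if $S\subset\mathrm{nbd}(e)$. Our main result is the following.

*Theorem 2 (Worst-Case Error Exponent for Every Width):* Let the graph of $p$ be a forest. For every $k\ge1$,

$$J_k(p)=\min_{e=(i,j)\in E_0}\ \min_{\substack{S\subset\mathrm{nbd}(e)\\ |S|\le k}}I(X_i;X_j\mid X_S).\tag{7}$$

Let $\mathcal A$ be the set of local pairs that attain the minimum. The LFDs are exactly the distributions $q_a$ with $a\in\mathcal A$. For $a=((i,j),S)\in\mathcal A$, the distribution $q_a$ is Markov on the graph $G_a\in\mathcal G_k$ obtained from $G_0$ by deleting $(i,j)$ and making $S\cup\{i\}$ and $S\cup\{j\}$ cliques. The exponent and the LFDs are unchanged if $\mathcal D_k$ is replaced by $\mathcal N_k$ or $\mathcal Q_k$.

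Thus the least favorable graph drops one edge and routes as much of its dependence as possible through $k$ neighboring nodes. For fixed $k$ and bounded degree, (7) has $O(d)$ terms.

To recover [1, Thm. 3], let $k=1$ and let $G_0$ be a tree with $d\ge3$. Enlarging $S$ cannot increase $I_{(e,S)}$ (Appendix A), so we may take $S=\{s\}$ with $s$ adjacent to, say, $j$. Then

$$I(X_i;X_j|X_s)=I(X_i;X_j)-I(X_i;X_s),$$

and $G_a$ exchanges $(i,j)$ for $(i,s)$. If a forest has a component consisting of one edge $(i,j)$, then (7) also contains the cost $I(X_i;X_j)$ of deleting it. This term has to be included in the forest formula [1, Thm. 5].

For Gaussians, the best set $S$ is found by sorting. Let $\rho_f$ be the correlation coefficient on edge $f$, and put $r_f:=\rho_f^2/(1-\rho_f^2)$. Let $R_i^e(l)$ be the sum of the $l$ largest values $r_f$ over the edges $f\ne e$ at $i$, or of all of them if there are fewer than $l$.

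*Corollary 3 (Error Exponent for Gaussian Forests):* In the Gaussian setting,

$$J_k(p)=\min_{\substack{e=(i,j)\in E_0\\0\le l\le k}}-\frac12\log\left[1-\frac{r_e(1+r_e)}{\big(1+r_e+R_i^e(l)\big)\big(1+r_e+R_j^e(k-l)\big)}\right].\tag{8}$$

This can be evaluated with $O(d\log d+dk)$ operations.

Wider alternatives can be much harder to detect. On a four-node chain whose edges have $r$-values $R,1,R$, we get $J_1\sim1/(2R)$ and $J_2\sim1/R^2$ as $R\to\infty$.

### B. The Error Probability up to a Constant Factor

Let $(\xi_a)_{a\in\mathcal A}$ be a centered Gaussian vector with the same covariance as $(\iota_a)_{a\in\mathcal A}$ under $p$. This covariance may be singular.

*Theorem 4 (Minimax Type-II Error Probability):* Let the graph of $p$ be a forest, let $\alpha\in(0,1)$, and let $\Lambda_1$ be $\mathcal D_k$, $\mathcal N_k$ or $\mathcal Q_k$. There is a unique $b_\alpha$ with $\mathbb P(\min_{a\in\mathcal A}\xi_a<b_\alpha)=\alpha$, and

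$$-\log\beta_n(\alpha;\Lambda_1)=nJ_k(p)+\sqrt n\,b_\alpha+\tfrac12\log n+O(1).\tag{9}$$

The $O(1)$ term depends on $p$, $k$ and $\alpha$. The marginal GLRT (6) attains (9) with a threshold $\gamma_n=nJ_k(p)+\sqrt n\,b_\alpha-O(1)$.

In particular, a single test attains the exponent uniformly over $\Lambda_1$, including in the Gaussian setting, where $\Lambda_1$ is unbounded.

### C. Comparison to a Known Alternative

The exponent does not register ties in (7), but the error probability does.

*Corollary 5 (Cost of Not Knowing the Alternative):* In the setting of Thm. 4, let $q^*$ be an LFD. The ratio $\beta_n(\alpha;\Lambda_1)/\beta_n(\alpha;\{q^*\})$ is bounded if $q^*$ is the only LFD. Otherwise it is $e^{\Theta(\sqrt n)}$.

The second case already occurs for a three-node Gaussian chain with equal correlations and $k=1$.

## V. Decomposable Null Hypotheses

We now let $G_0$ be decomposable with width $w$, in the discrete setting.

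### A. Absence of a Bottleneck Edge

*Theorem 6 (Nonlocal Least Favorable Graphs):* Let $w,k\ge2$ and $d\ge w+k+1$. There are a $w$-tree $G_0$ on $d$ nodes and a finite alphabet with the following property. For every $\lambda>1$, there is a regular $p$ with graph $G_0$ such that

$$D_G(p)>\lambda J_k(p)$$

for all $G\in\mathcal G_k$ that contain more than $wk$ edges of $G_0$.

A $w$-tree has $wd-\binom{w+1}2$ edges. Hence, for large $d$, any formula that searches over a bounded number of edge changes can be wrong by an arbitrary factor. For $w=k=2$, single-edge exchanges already fail on five nodes.

### B. Complexity of the Error Exponent

Suppose $p$ is given by its graph and by positive rational tables on the maximal cliques, whose product is proportional to $p$. The alphabet is part of the input.

*Theorem 7 (Dichotomy):* Fix $w,k\ge1$, and consider decomposable nulls of width $w$.

1. If $\min(w,k)=1$, then $J_k(p)$ can be computed to any prescribed number of bits in polynomial time.
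2. If $\min(w,k)\ge2$, then computing $J_k(p)$ to within $1/|\mathcal X|$ is NP-hard. This remains true if $G_0$ is a $w$-tree and the alternative graphs are restricted to $k$-trees.

The case $w=k$ of the last statement, one $k$-tree against all others, is the direct analogue of the problem in [1].

## VI. Conclusion

The bottleneck-edge formula extends from tree alternatives to decomposable alternatives of every width, provided the null is a forest. The same local quantities determine the minimax error probability up to a constant factor. The forest assumption cannot be relaxed to width two for any $k\ge2$.

Our hardness proof uses alphabets of size polynomial in $d$. We leave open the complexity of $J_k(p)$ for Gaussian nulls of width at least two, and for such nulls on a fixed alphabet.

## Appendix A: Proofs of Lemma 1, Theorem 2 and Corollary 3

*Proof of Lemma 1:* Since $q_C=q(x_S)q(x_i|x_S)q(x_j|x_S)$,

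$$D(p_C\|q_C)=I_a+\mathbb E_p\log\frac{p(x_S)}{q(x_S)}+\mathbb E_p\log\frac{p(x_i|x_S)}{q(x_i|x_S)}+\mathbb E_p\log\frac{p(x_j|x_S)}{q(x_j|x_S)}.$$

To obtain $D(p\|q)$, add $\mathbb E_p\log[p(x_{V\setminus C}|x_C)/q(x_{V\setminus C}|x_C)]$. These four expectations are nonnegative, and they all vanish exactly when $q=q_a$. By (4), $q_a$ is regular and lies in $\mathcal Q_a$. ∎

*Lemma 8 (Localization):* Let $G_0$ be a forest. For each $a=(e,S)\in\mathcal C_k$ there is a local pair $a'=(e,S')$ with $I_a\ge I_{a'}>0$, such that $I_a=I_{a'}$ only if $\iota_a=\iota_{a'}$.

*Proof:* First let $U\subset V\setminus e$ have any size, and let $v\notin U\cup e$. In a forest, one endpoint of $e$, say $i$, separates $v$ from the other endpoint $j$. Hence $p(x_j|x_i,x_U,x_v)=p(x_j|x_i,x_U)$, and

$$\iota_{(e,U)}-\iota_{(e,U\cup\{v\})}=\log\frac{p(x_j|x_U,x_v)}{p(x_j|x_U)}.$$

The right side has mean $I(X_j;X_v|X_U)\ge0$, and it vanishes identically if this mean is zero. So enlarging $U$ cannot increase $I_{(e,U)}$, and it preserves $I_{(e,U)}$ only if it preserves $\iota_{(e,U)}$. In particular, $I_{(e,U)}\ge I_{(e,V\setminus e)}>0$.

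For each $s\in S$ in the component of $e$, take the node of $\mathrm{nbd}(e)$ on the path from $s$ to $e$. Let $S'$ be the set of these nodes, so that $|S'|\le|S|$. The set $S'$ separates $e$ from $S\setminus S'$, and therefore $\iota_{(e,S\cup S')}=\iota_{(e,S')}$. Enlarging $S$ to $S\cup S'$ proves the lemma. ∎

*Proof of Theorem 2:* Let $J$ be the right side of (7). If $q\in\mathcal Q_a$ with $a\in\mathcal C_k$, Lemmas 1 and 8 give

$$D(p\|q)\ge I_a\ge I_{a'}\ge J.$$

Equality throughout forces $q=q_a=q_{a'}$ with $a'\in\mathcal A$. Since $\mathcal D_k,\mathcal N_k\subset\mathcal Q_k$ and $D(p\|q_a)=I_a$, it remains to show that $q_a\in\mathcal D_k\cap\mathcal N_k$ for every local $a=(e,S)$.

The set $C=e\cup S$ is connected in $G_0$. Root its component at $C$, and root every other component at an arbitrary node. Each $v\notin C$ then has at most one parent $\pi(v)$, and (4) becomes

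$$q_a(\mathbf x)=p(x_S)\,p(x_i|x_S)\,p(x_j|x_S)\prod_{v\notin C}p(x_v|x_{\pi(v)}).$$

List $S$ first, then $i$ and $j$, and then the other nodes with parents before children. In $G_a$, the earlier neighbors of each node form a clique of size at most $\max(|S|,1)\le k$. Thus $G_a$ is decomposable with width at most $k$, and it omits $e$. The displayed factorization shows that $q_a$ is Markov on $G_a$. It also shows that $q_a$ is a Bayesian network on $G_a$, oriented by this order, with in-degree at most $k$. ∎

*Proof of Corollary 3:* Scale the variances to one. For a local pair $(e,S)$, the marginal $p_C$ is Markov on the tree $G_0[C]$. By the tree factorization, its precision matrix $\mathbf K$ satisfies

$$\mathbf K(i,j)^2=r_e(1+r_e),\qquad \mathbf K(u,u)=1+\sum_{f\ni u}r_f,$$

where the sum runs over edges of $G_0[C]$. The precision matrix of $(X_i,X_j)$ given $X_S$ is the corresponding $2\times2$ block of $\mathbf K$. Hence

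$$I_a=-\tfrac12\log\left[1-\frac{\mathbf K(i,j)^2}{\mathbf K(i,i)\mathbf K(j,j)}\right].$$

If $S$ may contain $l$ neighbors of $i$ and $k-l$ neighbors of $j$, this is minimized by choosing the largest values $r_f$ on each side. Sorting at each node and forming prefix sums gives the operation count. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 5

We use two published results.

* *Berry–Esseen bound for convex sets* [11]. Let $\tau_1,\tau_2,\dots$ be i.i.d. in $\mathbb R^\nu$ with mean zero, identity covariance and finite third absolute moment. Let $W_n=n^{-1/2}\sum_{t\le n}\tau_t$, and let $W$ be standard Gaussian. Then $|\mathbb P(W_n\in K)-\mathbb P(W\in K)|=O(n^{-1/2})$ uniformly over convex Borel sets $K$.
* *Prékopa's theorem* [12]. Marginals of a log-concave function are log-concave.

Start with the indicator vector of $\mathbf x$ in the discrete setting, or with $\mathbf x\mathbf x^T$ in the Gaussian setting. Choose affine coordinates on the affine hull of its range so that the resulting statistic $\tau(\mathbf x)\in\mathbb R^\nu$ has mean zero and identity covariance under $p$. Put $\tau_t=\tau(\mathbf x_t)$.

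Each function $\log(p_C/q_C)$ is affine in $\tau$. Hence $T_a=n\,g_a(W_n/\sqrt n)$, where $g_a:\mathbb R^\nu\to[-\infty,\infty)$ is an infimum of affine functions. Its superlevel sets are therefore closed and convex. The choice $q=q_a$ gives the affine function

$$\iota_a=I_a+\langle u_a,\tau\rangle .$$

Here $u_a\ne0$, since otherwise $\mathbb E_pe^{-\iota_a}=1$ would contradict $I_a>0$. We may take $\xi_a=\langle u_a,W\rangle$, and we use this notation for all $a\in\mathcal C_k$.

Every $y$ near $0$ equals $\mathbb E_\mu\tau$ for a regular $\mu$ that depends smoothly on $y$. Lemma 1, applied to $\mu$, gives

$$g_a(y)=I_\mu(X_i;X_j|X_S)-D(\mu_C\|p_C).$$

So $g_a$ is smooth near $0$. It lies below $I_a+\langle u_a,y\rangle$ and touches it at $y=0$. By Taylor's theorem, there are $c,\delta>0$ such that for all $a\in\mathcal C_k$ and $\|y\|\le\delta$,

$$0\le I_a+\langle u_a,y\rangle-g_a(y)\le c\|y\|^2.\tag{10}$$

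*Lemma 9 (Normal Approximation):* Let $\mathcal B\subset\mathcal C_k$ be nonempty. Put $J_{\mathcal B}=\min_{a\in\mathcal B}I_a$ and $\xi=\min\{\xi_a:a\in\mathcal B,\ I_a=J_{\mathcal B}\}$. Then $F_{\mathcal B}(t):=\mathbb P(\xi<t)$ is Lipschitz, and

$$\sup_t\Big|p^n\Big(\min_{a\in\mathcal B}T_a<nJ_{\mathcal B}+\sqrt n\,t\Big)-F_{\mathcal B}(t)\Big|=O(n^{-1/2}).$$

*Proof:* Each $\xi_a$ has a bounded density, so $F_{\mathcal B}$ is Lipschitz by the union bound.

Let $g=\min_{a\in\mathcal B}g_a$, which also has closed convex superlevel sets. By the Berry–Esseen bound, the probability in the lemma is within $O(n^{-1/2})$ of $\mathbb P(\zeta_n<t)$, where

$$\zeta_n:=\sqrt n\,\big[g(W/\sqrt n)-J_{\mathcal B}\big].$$

Shrink $\delta$ so that pairs with $I_a>J_{\mathcal B}$ do not attain the minimum defining $g$ on $\|y\|\le\delta$. By (10), whenever $\|W\|\le\delta\sqrt n$,

$$\xi-c\|W\|^2/\sqrt n\le\zeta_n\le\xi .$$

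The event $\|W\|>\delta\sqrt n$ has probability $O(1/n)$. Outside it, the events $\{\zeta_n<t\}$ and $\{\xi<t\}$ can differ only if $t\le\xi_a<t+c\|W\|^2/\sqrt n$ for some $a$.

Split this last event according to $l-1\le\|W\|^2<l$, and use the identity $\mathbb E[e^{\|W\|^2/4}f(W)]=2^{\nu/2}\,\mathbb Ef(\sqrt2\,W)$. For each $a$, its probability is at most

$$\sum_{l\ge1}e^{-(l-1)/4}\,2^{\nu/2}\,\mathbb P\big(t\le\sqrt2\,\xi_a<t+cl/\sqrt n\big)=O(n^{-1/2}),$$

uniformly in $t$. ∎

*Proof of Theorem 4:* Write $J=J_k(p)$ and $F=F_{\mathcal A}$. By Lemma 8, every minimizer of $I_a$ over $\mathcal C_k$ has the same function $\iota_a$ as some member of $\mathcal A$. Hence $J_{\mathcal C_k}=J$ and $F_{\mathcal C_k}=F$.

*The quantile.* The function $F$ is continuous with limits $0$ and $1$, so $F(b)=\alpha$ for some $b$. By Prékopa's theorem,

$$1-F(t)=\mathbb P\big(\langle u_a,W\rangle\ge t\ \text{ for all }a\in\mathcal A\big)$$

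is log-concave, so $\psi=-\log(1-F)$ is convex. Choose $t_1<t_2<b$ with $F(t_1)<F(t_2)$. All chords of $\psi$ near $b$ have slope at least that of the chord over $[t_1,t_2]$, which is positive. Also, $1-F$ is bounded away from zero near $b$. Thus, for some $c_0>0$ and all small $h>0$,

$$F(b-h)\le\alpha-c_0h,\qquad F(b+h)\ge\alpha+c_0h.\tag{11}$$

In particular, $b=b_\alpha$ is unique.

*Achievability.* Let $\gamma_n=nJ+\sqrt n\,b-c_1$. If the constant $c_1$ is large enough, Lemma 9 with $\mathcal B=\mathcal C_k$ and (11) give $p^n(A_n^c)\le\alpha$ for all large $n$.

Now let $q\in\mathcal Q_a$ for any $a\in\mathcal C_k$. The statistic $T_a$ depends only on the coordinates in $C$, and $q_C^n/p_C^n\le e^{-T_a}$ by (5). Slicing as in [13, Lemma 47], we get

$$q^n(A_n)\le q^n(T_a\ge\gamma_n)\le\mathbb E_p\big[e^{-T_a}\mathbf 1\{T_a\ge\gamma_n\}\big]\le\sum_{l\ge0}e^{-\gamma_n-l}\,p^n\big(l\le T_a-\gamma_n<l+1\big).$$

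By Lemma 9 with $\mathcal B=\{a\}$, each probability in the sum is $O(n^{-1/2})$, uniformly in $l$. The bound depends on $q$ only through $a$, and $\mathcal C_k$ is finite. Hence

$$\sup_{q\in\mathcal Q_k}q^n(A_n)=O\big(n^{-1/2}e^{-\gamma_n}\big).$$

*Converse.* We keep only the finitely many LFDs, which is the setting of [6]. They lie in $\Lambda_1$ by Thm. 2. For $a\in\mathcal A$, put

$$\ell_a:=\log(p^n/q_a^n)=nJ+\sqrt n\,\langle u_a,W_n\rangle .$$

Let $\gamma=nJ+\sqrt n\,b+c_2$. If the constant $c_2$ is large enough, the Berry–Esseen bound and (11) give $p^n(\min_a\ell_a<\gamma)\ge\alpha+n^{-1/2}$ for all large $n$. Every test with $\mathbb E_p\phi\ge1-\alpha$ then satisfies

$$\sum_{a\in\mathcal A}\mathbb E_{q_a}\phi=\mathbb E_p\Big[\phi\sum_{a\in\mathcal A}e^{-\ell_a}\Big]\ge e^{-\gamma}\Big(p^n\big(\min_a\ell_a<\gamma\big)-\alpha\Big)\ge\frac{e^{-\gamma}}{\sqrt n}.$$

Thus $\beta_n(\alpha;\Lambda_1)\ge e^{-\gamma}/(|\mathcal A|\sqrt n)$. The two bounds give (9). ∎

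*Proof of Corollary 5:* Let $q^*=q_a$ with $a\in\mathcal A$, and let $\Phi$ be the standard normal distribution function. The preceding proof, with the single statistic $\ell_a$, gives Strassen's expansion [5]: $-\log\beta_n(\alpha;\{q_a\})$ has the form (9), with $\|u_a\|\Phi^{-1}(\alpha)$ in place of $b_\alpha$. If the LFD is unique, these two coefficients agree.

Otherwise, take $a'\in\mathcal A$ with $q_{a'}\ne q_a$. Suppose that $u_{a'}=su_a$ for some $s>0$. The identities $\mathbb E_pe^{-\iota_a}=\mathbb E_pe^{-\iota_{a'}}=1$ give

$$\mathbb E_pe^{-\langle u_a,\tau\rangle}=e^J=\mathbb E_pe^{-s\langle u_a,\tau\rangle}.$$

The moment generating function of a nonconstant centered variable is strictly increasing on the positive part of its domain. So $s=1$, which contradicts $q_{a'}\neq q_a$.

Hence $u_{a'}$ is not a positive multiple of $u_a$, and the open set $\{y:\langle u_{a'},y\rangle<t<\langle u_a,y\rangle\}$ is nonempty for every $t$. This gives $F(t)>\Phi(t/\|u_a\|)$, and therefore $b_\alpha<\|u_a\|\Phi^{-1}(\alpha)$. ∎

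## Appendix C: Proofs of Theorems 6 and 7

Let $w,k\ge2$ and $d\ge w+k+1$. Fix $Z\subset V$ with $|Z|=w$, and let $G_0$ consist of all edges that meet $Z$. This is a $w$-tree with maximal cliques $Z\cup\{v\}$, $v\notin Z$.

For a decomposable graph $G$ and a nonempty set $U\subset V$,

$$\kappa(G[U])=\#\{\text{maximal cliques meeting }U\}-\#\{\text{separators meeting }U\}.\tag{12}$$

To see this, take the union of the subtrees of the junction tree that correspond to the nodes of $U$. The right side is its number of vertices minus its number of edges, which is its number of components. Two of the subtrees intersect exactly when the corresponding nodes are adjacent in $G$, so this number is $\kappa(G[U])$.

The first lemma turns connectivity requirements into divergences. The idea of encoding a graph problem in a mixture distribution is from [4], where the construction is different.

*Lemma 10 (Realization):* Let $U_1,\dots,U_m\subset V$ each meet $Z$, and put

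$$c(G):=\sum_{l=1}^m\big(\kappa(G[U_l])-1\big).$$

For each $\eta\in(0,1)$ there is a regular $p$ with graph $G_0$ and $|\mathcal X|=4m$ such that, for every decomposable $G$,

$$D_G(p)\ge\frac{\log2}{m}\,c(G)-\eta,\qquad\text{and}\qquad D_G(p)\le\frac{\log2}{m}\,c(G)+\eta\ \text{ if $G$ is connected}.$$

For fixed $w$, its tables can be constructed in time polynomial in $d$, $m$ and $1/\eta$.

*Proof:* Let $(L,B)$ be uniform on $\{1,\dots,m\}\times\{0,1\}$, and put $X'_v=(L,\ B\cdot\mathbf 1\{v\in U_L\})$. Call the law of $X'$ $p^0$. For nonempty $A\subset V$,

$$H(X'_A)=\log m+\frac{\log2}{m}\,\#\{l:U_l\cap A\ne\emptyset\}.$$

By (12), the expression (1) evaluated at $p^0$ is

$$(\kappa(G)-1)\log m+\frac{\log2}{m}\,c(G).\tag{13}$$

We now perturb $p^0$ to make it positive with graph exactly $G_0$. Each $U_l$ meets $Z$, so $X'_Z$ determines $(L,B)$. Thus $p^0$ is the product of $p^0_Z$ and deterministic kernels from $x'_Z$ to $x'_v$, $v\notin Z$. Extend these kernels arbitrarily off the support. Mix $p_Z^0$ and each kernel with the uniform distribution, giving the latter weight $\varepsilon$. The resulting distribution $p'$ is positive and Markov on $G_0$.

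Independently, draw $\sigma\in\{0,1\}^d$ with probability proportional to $\prod_{(u,v)\in E_0}(1+\varepsilon\sigma_u\sigma_v)$. This law has graph exactly $G_0$. Let $p$ be the law of $X_v=(X'_v,\sigma_v)$, $v\in V$, where $X'\sim p'$. Conditional mutual information adds over the two independent layers, so $p$ has graph $G_0$.

Let $\bar p$ be the product of $p^0$ and the uniform law on $\{0,1\}^d$. The expression (1) evaluated at $\bar p$ is still (13). We have $p\ge(1-\varepsilon)^{d+|E_0|}\,\bar p$, so the total variation distance between $p$ and $\bar p$ is at most $\delta:=d^2\varepsilon$.

For $\delta\le1/2$, coupling and Fano's inequality show that corresponding marginal entropies differ by at most $\delta d\log(4m)+h_2(\delta)$, where $h_2$ is the binary entropy. The expression (1) has at most $2d$ terms. A rational $\varepsilon$ that is inverse polynomial in $d$, $m$ and $1/\eta$ therefore makes the total error at most $\eta$. ∎

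The second lemma gives requirements that $G_0$ satisfies, but that a graph in $\mathcal G_k$ can satisfy only by keeping at most $wk$ edges of $G_0$. Say that a set is of *type I* if it contains $Z$, and of *type II* if it has exactly $k$ nodes and is disjoint from $Z$. Let $\mathcal L$ be the family of sets of at most $k$ nodes that are of neither type. For $S\in\mathcal L$, the set $V\setminus S$ meets $Z$.

*Lemma 11 (Rigidity):* For $G\in\mathcal G_k$, the following are equivalent.

1. $G[V\setminus S]$ is connected for all $S\in\mathcal L$.
2. $G$ is a $k$-tree in which each node of $Z$ lies in exactly one maximal clique, and hence has degree $k$.

*Proof:* Assume 1. Every separator has at most $k$ nodes and disconnects $G$, so it is of type I or II. A clique containing separators of both types would have at least $k+w\ge k+2$ nodes, which is impossible. The junction tree is connected, so all separators have the same type.

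Since $G$ is not complete, every maximal clique strictly contains a separator. If the common type were I, every maximal clique would contain $Z$, and $G$ would contain $G_0$. So the type is II, and all maximal cliques have $k+1$ nodes. A node of $Z$ lies in no separator, and hence in exactly one maximal clique.

Conversely, assume 2. Then all separators are of type II, so a set $S\in\mathcal L$ contains no separator and no maximal clique. By (12), $\kappa(G[V\setminus S])=1$. ∎

*Proof of Theorem 6:* Apply Lemma 10 to the $m=|\mathcal L|$ sets $V\setminus S$, $S\in\mathcal L$. Take any $k$-tree on $V\setminus Z$, and join each node of $Z$ to one of its $k$-cliques. The resulting graph has no edge inside $Z$, so it lies in $\mathcal G_k$. By Lemma 11 it has $c(G)=0$, and hence $J_k(p)\le\eta$.

Every edge of $G_0$ meets $Z$. So a graph $G\in\mathcal G_k$ that contains more than $wk$ of these edges violates condition 2 of Lemma 11. It has $c(G)\ge1$, and therefore $D_G(p)\ge(\log2)/m-\eta$. Any $\eta<(\log2)/(m(\lambda+1))$ gives the claim. The alphabet size $4m$ does not depend on $\lambda$. ∎

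*Proof of Theorem 7:* For fixed $w$, marginals on a bounded number of nodes can be computed in polynomial time by the junction tree algorithm. If $w=1$, formula (7) has $O(d^{k+1})$ terms, each determined by such a marginal. If $k=1$ and $w\ge2$, no forest contains $G_0$, so the Chow–Liu algorithm [14] solves (3). This proves part 1.

For part 2, we use the theorem that, for every fixed $k\ge2$, it is NP-complete to decide whether a graph has a spanning subgraph that is a $k$-tree [15], [16]. Let $\Gamma=(V_1,E_1)$ be an instance with $N\ge k+1$ nodes, and put $M=kN-\binom{k+1}2$.

In the defining order of a decomposable graph of width at most $k$, the $t$-th node has at most $\min(t-1,k)$ earlier neighbors. So such a graph on $V_1$ has at most $M$ edges, with equality exactly when it is a $k$-tree.

Let $V$ be the disjoint union of $V_1$, $Y=\{y_1,\dots,y_k\}$ and $Z$, and fix $z\in Z$. Put $\omega=2|E_1|+1$ and $\theta=2|E_1|-M$. Let the list $U_1,\dots,U_m$ consist of

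* $\omega$ copies of $V\setminus S$ for each $S\in\mathcal L$;
* $\omega$ copies of $\{z,y\}$ for each $y\in Y$;
* one copy of $\{z,u,v\}$ for each $(u,v)\in E_1$.

Each set meets $Z$, and $m$ is polynomial in $N$. We claim that $\Gamma$ has a spanning $k$-tree if and only if $c(G)\le\theta$ for some $G\in\mathcal G_k$.

Suppose $c(G)\le\theta$. Since $\theta<\omega$, all sets of the first two kinds are connected in $G$. By Lemma 11, $z$ has exactly $k$ neighbors, and these must be the nodes of $Y$. A set $\{z,u,v\}$ then contributes $1$ to $c(G)$ if $(u,v)$ is an edge of $G$, and $2$ otherwise. Therefore

$$c(G)=2|E_1|-|E(G)\cap E_1|.\tag{14}$$

So the graph $G[V_1]$, which is decomposable with width at most $k$, contains at least $M$ edges of $\Gamma$. By the edge count above, it is a spanning $k$-tree of $\Gamma$.

Conversely, take a spanning $k$-tree of $\Gamma$ and a clique $\{v_1,\dots,v_k\}$ in it. For $t=1,\dots,k$, join $y_t$ to $\{y_1,\dots,y_{t-1},v_t,\dots,v_k\}$. Then join each node of $Z$ to $Y$. The result is a $k$-tree $G\in\mathcal G_k$ that satisfies condition 2 of Lemma 11. Equation (14) applies and gives $c(G)=\theta$. This proves the claim.

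Now construct $p$ by Lemma 10 with $\eta=1/(20m)$. Since $c(G)$ is an integer,

$$J_k(p)\le\frac{\theta\log2}{m}+\eta\ \text{ if $\Gamma$ has a spanning $k$-tree},\qquad J_k(p)\ge\frac{(\theta+1)\log2}{m}-\eta\ \text{ otherwise}.$$

We have $2(\eta+1/|\mathcal X|)=0.6/m<(\log2)/m$, so an estimate of $J_k(p)$ to within $1/|\mathcal X|$ distinguishes the two cases. The upper bound comes from a $k$-tree, and the lower bound holds for all of $\mathcal G_k$. Restricting the alternative graphs to $k$-trees therefore preserves both bounds. ∎
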